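# Pseudo-Panel Event Studies without Conditional Independence: Honest and Optimal Inference from Unlinked Cross-Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-panel event studies replace parents' pre-birth outcomes with those of matched childless donors, which requires that there be no selection on unobservables. This paper shows when and how that restriction can be dropped if the cross-sections are samples of one population. Chance fluctuations in cell totals then carry the panel moments. Systematic differences between cells confound them, but the confounding is bounded by two overdispersion measures, each estimable from a single cross-section. I construct a confidence interval for the panel event-study estimand that has finite-sample coverage for every joint distribution of covariates, birth dates and bounded outcomes. With cells of comparable size, its length has the optimal order at every level of overdispersion. With $K$ cells, sampling rates $\rho_s$ and $\rho_t$, and little overdispersion, that order is $(K\rho_s\rho_t)^{-1/2}$, even when cells are far too large for record linkage. I also derive analytical confidence bounds that attain the optimal constant at a benchmark, where two anonymous files are worth exactly $K\rho_s\rho_t/2$ linked individuals.

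## 1 Introduction

Child penalties are measured by following the same people through the birth of their first child (Kleven, Landais and Søgaard, 2019). A cross-section does not show which childless respondents will become parents. Kleven (2026) and Kleven, Landais and Leite-Mariante (2025) therefore construct pseudo-panels, in which matched childless donors stand in for parents before birth.

Kim (2026) provides the econometric foundations of this design. A panel needs parallel trends and no anticipation. A pseudo-panel also needs conditional independence (CI), under which future parents and other childless people with the same covariates have equal mean untreated outcomes. CI excludes the selection on fixed effects that motivates panel methods. In Kim's marriage application, the gender gap in employment effects is 54.5% in the pseudo-panel and 43.1% in the panel. He leaves the relaxation of CI open and suggests a sensitivity analysis.

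This paper removes CI without adding a model of selection, an exclusion restriction or a sensitivity parameter. I use the fact that two census samples contain some of the same people, although nobody knows which. Split each matching cell by the respondent's birthday. Some birthdays have more future mothers by chance. If future mothers earn more than other donors, the same birthdays have higher donor earnings in the earlier census.

The difficulty is that cells can also differ systematically. With $m$ people per cell, differences of order $m^{-1/2}$ in cell means produce a bias of order one. Assuming them away would exchange CI for another identifying assumption. I show that this is unnecessary. A difference that biases the comparison must make cell totals too variable in both files, and each file reveals its own excess variation.

Let $A$ and $B$ measure this overdispersion in the earlier and the later file. For $K$ cells of comparable size, the three main results are as follows.

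1. One interval covers the panel estimand in every population. Without knowledge of $A$ or $B$, its expected length is at most of order
$$
\min\left\{1,\ \sqrt{\Big(A+\frac1{\rho_s\sqrt K}\Big)\Big(B+\frac1{\rho_t\sqrt K}\Big)}\right\}.
$$
2. No interval with that coverage has a smaller order of length, for any $A$ and $B$. The proof constructs mixtures of populations that have different panel estimands and exactly the same distribution of data.
3. Bounds based on normal critical values are asymptotically valid under arbitrary confounding. At a benchmark population they are optimal including the constant, and match a linked panel of $K\rho_s\rho_t/2$ people.

Existing approaches to unobserved treatment status treat the files as independent. They use proxies (Botosaru and Gutierrez, 2018) or bounds computed from the marginal distributions (Cross and Manski, 2002). Deaton (1985) treats fluctuations in cell means as measurement error.

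It is well known that *random* groups preserve individual-level associations (Prais and Aitchison, 1954). My point estimator is a version of the inner-product sketch of Alon et al. (1999) and is close to the label-proportion estimator of Busa-Fekete et al. (2023). The broken-sample literature shows that an unpaired batch typically carries bounded information (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao, Wu and Xu, 2025), and Bi, Schmitzer and Stier (2026) study estimation from many batches. These results concern randomly formed groups or batches with a common distribution.

Two papers address groups that differ. Santavirta and Stuhler (2024) show how sample overlap and the informativeness of names determine the limit of name-based mobility estimators. McCartan and Kuriwaki (2025) obtain ecological inference under coarsening at random, with a specification test and a sensitivity analysis. To my knowledge, no earlier procedure is valid under unrestricted differences between cells and also attains the rate available with random cells.

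I also borrow several techniques. Robins and van der Vaart (2006) build confidence sets from estimated quadratic functionals, and Liu, Mukherjee and Robins (2020) use such functionals to assess a product bias. My overdispersion statistics are leave-out quadratic forms, as in Kline, Saggio and Sølvsten (2020). The passage from indistinguishable models to interval length follows Low (1997).

Section 2 presents the framework and the bound on confounding. Section 3 states the three theorems. Section 4 discusses extensions and sample sizes, and Section 5 concludes. All proofs are in the Supplementary Appendix.

## 2 Framework and Identification

Let $F$ be the year of first birth, with $F=\infty$ for never-parents, and let $Y_r$ be the realized outcome in year $r$. The fixed characteristics $X$ take $K$ values, called cells. I fix a gender and two survey years $s<t$.

**Assumption 1 (Population and Sampling).**
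(i) The population consists of a Poisson($N$) number of independent draws of $(X,F,Y_s,Y_t)$ from a distribution $P$, with $|Y_s|,|Y_t|\le1$.
(ii) Each person enters wave $s$ with probability $\rho_s$ and wave $t$ with probability $\rho_t$. These indicators are mutually independent and independent of the population, and $\rho_s,\rho_t\in(0,1]$ are known.
(iii) A record in wave $r$ reports $X$, $Y_r$, and $F$ if $F\le r$. It has no identifier.

I refer to $\Lambda=NP$ as the population. Both $N$ and $P$ are unknown and unrestricted. Coverage for every $\Lambda$ implies coverage conditional on any cell-level shocks. The substantive requirement is that people are independent given those shocks.

Let $g$ indicate a group that is recognizable in wave $t$ and childless in year $s$. The parameter of interest is its mean within-person change,
$$
\theta=\mathbb E[Y_t-Y_s\mid g=1].
$$
For $s=f-1$, parallel trends and no anticipation give (Kim, 2026, Remark 1)
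$$
\text{ATT}(f,t)=\mathbb E[Y_t-Y_s\mid F=f]-\mathbb E[Y_t-Y_s\mid F>t]. \tag{1}
$$
The ATT is thus a difference between two such parameters. I use parallel trends and no anticipation only for this causal interpretation.

Put $y=Y_s\mathbf 1\{F>s\}$. The part of $\theta$ that neither wave reveals is $\Theta=N\mathbb E[yg]$. Define the expected cell totals
$$
(m_x,u_x,v_x,c_x)=N\,\mathbb E\big[(1,y,g,yg)\,\mathbf 1\{X=x\}\big],
$$
and the observed totals
$$
U_x=\frac1{\rho_s}\sum_{i\in\text{wave }s,\ X_i=x}y_i,\qquad V_x=\frac1{\rho_t}\sum_{j\in\text{wave }t,\ X_j=x}g_j .
$$
Then $\operatorname{Cov}(U_x,V_x)=c_x$, so $\Theta$ is the sum of the covariances between cell totals. However, each pair $(U_x,V_x)$ is observed once and has its own unknown mean $(u_x,v_x)$.

To compare cells, fix any $K\times K$ positive semidefinite matrix $Q$ with unit diagonal. The leading example divides each matching stratum into $J\ge2$ cells by the respondent's birthday. The *birthday matrix* has $Q_{xx'}=-1/(J-1)$ for distinct cells of one stratum and $Q_{xx'}=0$ across strata.

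I impute the pre-birth outcome of respondent $j$ in wave $t$ by $\tilde Y_j=(QU)_{X_j}$. With the birthday matrix, this is the weighted donor total for her birthday minus the average total for the other birthdays in her stratum. The estimator $\hat\theta$ is the mean of $Y_{jt}-\tilde Y_j$ over respondents with $g_j=1$. Define
$$
T=U'QV,\qquad a=u'Qu,\qquad b=v'Qv,
$$
$$
\hat a=\frac1{\rho_s^2}\sum_{i\ne j\in\text{wave }s}Q_{X_iX_j}y_iy_j,\qquad
\hat b=\frac1{\rho_t^2}\sum_{i\ne j\in\text{wave }t}Q_{X_iX_j}g_ig_j .
$$

**Proposition 1 (Estimable Bound on Confounding).** *Under Assumption 1, $\mathbb E T=\Theta+u'Qv$, $\mathbb E\hat a=a$ and $\mathbb E\hat b=b$. Consequently,*
$$
|\Theta-\mathbb ET|\le\sqrt{\mathbb E\hat a\ \mathbb E\hat b}. \tag{2}
$$

I call $A=a/N$ and $B=b/N$ the overdispersions. With the birthday matrix, $a$ and $b$ are $J/(J-1)$ times the within-stratum sums of squares of $u_x$ and $v_x$. Both vanish if birthdays are uniform and independent of $(F,Y_s)$ within strata, however strong selection into parenthood may be. None of the coverage results assumes that they vanish.

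## 3 Estimation

### 3.1 An Honest Confidence Interval

Precision depends on the cell sizes through
$$
S=N+\sum_{x,x'}Q_{xx'}^2m_xm_{x'},\qquad K_e=N^2/S,\qquad n^*=\rho_s\rho_tK_e .
$$
Here $K_e$ is the effective number of cells. For the birthday matrix with equal cells, $1/K_e=1/N+J/\{(J-1)K\}$.

Let $\rho=\max(\rho_s,\rho_t)$. Using the wave with that rate, and writing $n$ for its number of records, set
$$
\hat S=\frac n\rho+\frac1{\rho^2}\sum_{i\ne j}Q_{X_iX_j}^2 .
$$
For $\alpha\in(0,1)$, let $\kappa=2/\sqrt\alpha$ and
$$
\bar S=2\hat S+\frac{(7\kappa)^4}{\rho^2},\qquad
\bar a=2\hat a_++\frac{9\kappa^2\sqrt{\bar S}}{\rho_s},\qquad
\bar b=2\hat b_++\frac{9\kappa^2\sqrt{\bar S}}{\rho_t},
$$
where $z_+=\max(z,0)$. With $\hat D=\sum_xV_x$, define
$$
\mathcal C=\Big[\hat\theta-\kappa\sqrt{\bar a\bar b}/\hat D,\ \ \hat\theta+\kappa\sqrt{\bar a\bar b}/\hat D\Big]\cap[-2,2],
$$
and put $\mathcal C=[-2,2]$ if $\hat D=0$. Finally, write
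$$
\ell(A,B,K)=\sqrt{\Big(A+\frac1{\rho_s\sqrt K}\Big)\Big(B+\frac1{\rho_t\sqrt K}\Big)} .
$$

**Theorem 1 (Honest Inference).** *Let Assumption 1 hold. For every $Q$ and every population with $p=\Pr(g=1)>0$,*
$$
\Pr(\theta\in\mathcal C)\ge1-\alpha,\qquad
\mathbb E\,\mathrm{length}(\mathcal C)\le C_\alpha\min\{1,\ \ell(A,B,K_e)/p\},
$$
*where $C_\alpha$ depends only on $\alpha$.*

Subtracting the intervals for the two groups in (1), each computed at level $1-\alpha/2$, gives an interval for the ATT. Selection and treatment-effect heterogeneity are unrestricted.

For fixed $p$, the length is $O(1/\sqrt{n^*})$ whenever $A=O(1/(\rho_s\sqrt{K_e}))$ and $B=O(1/(\rho_t\sqrt{K_e}))$. This rate does not deteriorate as cells grow, although the chance that a matched pair is the same person tends to zero. A poor choice of $Q$ lengthens the interval and leaves coverage intact.

### 3.2 Optimality

An estimator that uses the entire distribution of the cell counts might be expected to remove the confounding term. The next theorem shows that none can. Let $Q$ be a birthday matrix. Let $\mathcal L(A_0,B_0)$ contain the populations with $m/2\le m_x\le2m$ for all $x$, $p\ge1/4$, $A\le A_0$ and $B\le B_0$.

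**Theorem 2 (Optimal Length).** *There are absolute constants $c_0>0$ and $K_0$ with the following property. Suppose that $K\ge K_0$, $m\ge1$ and $\alpha\le1/4$, and that $A_0$, $B_0$, $1/(\rho_s\sqrt K)$ and $1/(\rho_t\sqrt K)$ lie in $[0,m]$. Every interval $\mathcal C'$ that covers $\theta$ with probability at least $1-\alpha$ in every population satisfies*
$$
\sup_{\Lambda\in\mathcal L(A_0,B_0)}\mathbb E\,\mathrm{length}(\mathcal C')\ \ge\ c_0\min\{1,\ \ell(A_0,B_0,K)\}.
$$

On these classes $K_e\ge K/40$. The single interval $\mathcal C$ is therefore rate optimal on all of them at once. The side conditions are mild. Overdispersion is always $O(m)$, and $\rho_r^2Km^2\ge1$ says that wave $r$ can be expected to contain some pair of respondents from the same cell.

The theorem has three implications:

- If $K\rho_s\rho_t$ stays bounded, no honest interval shrinks, even on $\mathcal L(0,0)$. Some restriction such as CI is then indispensable.
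- The term $\sqrt{A_0B_0}$ remains with complete censuses and arbitrarily many cells, so the order of (2) cannot be improved.
- When $B=0$, $T$ is unbiased for every $A$. A large $A$ still lengthens honest intervals, because the data cannot establish that $B$ is exactly zero.

### 3.3 Asymptotic Theory

The constants in Theorem 1 are conservative. For applications, I derive bounds with normal critical values. In this subsection $y$ and $g$ may be any functions of the wave-$s$ and wave-$t$ records with values in $[-1,1]$. For example, if the two groups in (1) have equal shares and exhaust the population, then $g=\mathbf 1\{F=f\}-\mathbf 1\{F>t\}$ makes $2\Theta/N$ their pre-birth gap.

Define
$$
T_\pm=T\pm\frac12\Big(\sqrt{\rho_s/\rho_t}\ \hat a+\sqrt{\rho_t/\rho_s}\ \hat b\Big).
$$
By (2), $\mathbb ET_-\le\Theta\le\mathbb ET_+$ in every population. Let $\hat\Omega$ be $\hat a+2T+\hat b$ recomputed with $Q_{xx'}^2$, $y^2$ and $g^2$ in place of $Q_{xx'}$, $y$ and $g$, and set
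$$
\widehat{\mathrm{se}}^{\,2}=\hat\Omega/(2\rho_s\rho_t).
$$
Write $M=\operatorname{diag}(m_x)$, $\lambda=\|Q^{1/2}MQ^{1/2}\|$ for the operator norm, and $\underline\rho=\min(\rho_s,\rho_t)$. Let $w_x=N\mathbb E[(y^2+g^2)\mathbf 1\{X=x\}]$ and $\Omega=\sum_{x,x'}Q_{xx'}^2w_xw_{x'}$.

**Assumption 2 (Regularity).** Along a sequence of populations and designs:
(i) $\rho_s\rho_t\to0$ and $N/S\to0$;
(ii) $\lambda^2/S\to0$ and $\underline\rho^2S\to\infty$;
(iii) $\Omega/S$ is bounded away from zero.

Part (i) describes a small overlap and large cells. Part (ii) requires that no few cells dominate and that each wave contain many comparable pairs. Part (iii) excludes degenerate variables. The assumption does not restrict selection or overdispersion.

To assess efficiency, consider a *benchmark* with $K$ cells of expected size $m$, $F\in\{f,\infty\}$ and $Y_t=0$. In every cell, $y=Y_s$ and $g=\mathbf 1\{F=f\}-\mathbf 1\{F=\infty\}$ are independent fair signs. CI is true there, but the researcher does not know it.

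**Theorem 3 (Analytical Inference and Its Efficiency).** *Let Assumption 1 hold and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.*

*(a) Along every sequence satisfying Assumption 2,*
$$
\liminf\Pr(T_--z\,\widehat{\mathrm{se}}\le\Theta)\ge1-\alpha,\qquad
\liminf\Pr(\Theta\le T_++z\,\widehat{\mathrm{se}})\ge1-\alpha .
$$

*(b) Suppose that $m\to\infty$, $\rho_s\rho_t\to0$, $K\rho_s\rho_t\to\infty$ and $\underline\rho^2Km^2\to\infty$. Let $L$ be any statistic with $\liminf\Pr(L\le\Theta)\ge1-\alpha$ along every sequence that differs from the benchmark only in the cell-specific distributions of $(y,g)$ on $\{-1,1\}^2$. Then, under the benchmark and for every $h>0$,*
$$
\limsup\Pr(L>\Theta-h\sigma_*)\le\Phi(h-z),\qquad \sigma_*=\frac{N}{\sqrt{K\rho_s\rho_t/2}} .
$$
*The bound $T_--z\,\widehat{\mathrm{se}}$ attains equality for every $h$ when $Q$ is a birthday matrix with $J\to\infty$.*

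At the benchmark, a linked panel of $n$ people estimates $\Theta/N$ with variance $1/n$. The two files are therefore worth $K\rho_s\rho_t/2$ linked people. The uncorrected estimator $T/N$ has variance $1/n^*\sim1/(K\rho_s\rho_t)$ there. Protection against all confounding thus costs exactly half of its effective sample. For fixed $J$, the standard error exceeds $\sigma_*$ by the factor $\sqrt{J/(J-1)}$.

## 4 Extensions

*Pre-birth paths.* Theorem 1 applies to every base year $s<f$. Differencing across base years gives honest intervals for the parents' own pre-birth changes. These can reveal anticipation, which Kim (2026) notes flat pseudo-panel coefficients do not exclude.

*Smooth birthday effects.* Pair adjacent birthdays, so that $J=2$, and suppose that cells have average size $m$. If $u_x$ and $v_x$ differ within each pair by at most $\eta m$, then $A,B\le m\eta^2/2$. Season-of-birth effects therefore matter only through their change between adjacent dates. Unequal birthday frequencies also enter $A$ and $B$, and do not affect coverage.

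*Sample sizes.* The table evaluates $n^*$ for a hypothetical population of 20 million women in 20,000 equal strata.

| Birthday recorded | People per cell | Two 10% samples | 10% sample and later full count |
|---|---|---|---|
| Month | 83 | 2,200 | 22,000 |
| Day | 2.7 | 53,000 | 530,000 |

With two surveys that each sample one woman in 2,000, $n^*\le5$ for every choice of cells. The method is suited to censuses and registers, and it does not help with small household surveys.

## 5 Conclusion

Whether a pseudo-panel needs conditional independence depends on the sampling design and on two estimable overdispersions. When $K\rho_s\rho_t$ is large and the overdispersions are small, unlinked cross-sections recover the panel event study under the panel's own causal assumptions. Otherwise the proposed interval widens, by the order that any honest interval must.

The results require independent individuals, bounded outcomes, known sampling rates and cell variables that are recorded consistently across waves. Rate optimality is proved for cells of comparable size, and the optimal constant is proved at the benchmark only. I report no simulations or application, so the size of $A$ and $B$ in actual censuses remains to be measured.

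# Supplementary Appendix

## A Technical Proofs

Mark each person with sampling indicators $R_i$ and $R_i'$ for waves $s$ and $t$. The marked population is a Poisson process, and integrals below are taken against its intensity. The symbol $\int_x$ restricts the integral to cell $x$, and $\lesssim$ hides absolute constants.

I use two standard facts for bounded functions (Last and Penrose, 2017, Chapter 12). First, the joint cumulant of $\sum_if_1(i),\dots,\sum_if_k(i)$ is $\int f_1\cdots f_k$. Second, for symmetric $f$ and $\bar f=\int f(\cdot,j)\,dj$,
$$
\sum_{i\ne j}f(i,j)=\iint f+2I_1(\bar f)+I_2(f). \tag{A.1}
$$
The compensated integrals $I_1(\bar f)$ and $I_2(f)$ are centered and uncorrelated, with variances $\int\bar f^2$ and $2\iint f^2$.

The definition of $\lambda$ gives, for every vector $e$,
$$
e'QMQe\le\lambda\,e'Qe,\qquad \sum_{x'}Q_{xx'}^2m_{x'}\le\lambda,\qquad \lambda^2\le\operatorname{tr}(QMQM)\le S. \tag{A.2}
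$$
The second inequality is the first applied to a coordinate vector. Also $|Q_{xx'}|\le1$.

### A.1 Proof of Proposition 1 (Estimable Bound on Confounding)

The pairs $(U_x,V_x)$ are independent across cells, with means $(u_x,v_x)$. The cumulant formula gives $\operatorname{Cov}(U_x,V_x)=c_x$. Since $Q_{xx}=1$, we have $\mathbb ET=u'Qv+\sum_xc_x=u'Qv+\Theta$. Taking expectations in (A.1) gives $\mathbb E\hat a=a$ and $\mathbb E\hat b=b$. The Cauchy–Schwarz inequality for $Q$ gives (2). ∎

### A.2 Proof of Theorem 1 (Honest Inference)

Write $\sigma_s=\sqrt S/\rho_s$, $\sigma_t=\sqrt S/\rho_t$, $\tilde U=U-u$ and $\tilde V=V-v$.

*Step 1: Error of the estimator.* The cumulant formula gives $\operatorname{Var}U_x\le m_x/\rho_s$ and $\operatorname{Var}V_x\le m_x/\rho_t$. The cumulant $k_x$ of $(U_x,U_x,V_x,V_x)$ is at most $m_x/(\rho_s\rho_t)$. By independence across cells,
$$
\operatorname{Var}(\tilde U'Q\tilde V)=\sum_{x,x'}Q_{xx'}^2(\operatorname{Var}U_x\operatorname{Var}V_{x'}+c_xc_{x'})+\sum_xk_x\le2\sigma_s\sigma_t .
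$$
By (A.2), $\operatorname{Var}(u'Q\tilde V)\le\sigma_ta$ and $\operatorname{Var}(\tilde U'Qv)\le\sigma_sb$.

Let $H=\rho_t^{-1}\sum_iR_i'g_i(Y_{it}-\theta)-T$, which equals $\hat D(\hat\theta-\theta)$ when $\hat D>0$. Its first term has mean $\Theta$ and variance at most $9N/\rho_t\le9\sigma_s\sigma_t$. Hence $\mathbb EH=-u'Qv$, and $H-\mathbb EH$ is a signed sum of the four centered terms just bounded. Therefore
$$
\mathbb EH^2\le ab+4(11\sigma_s\sigma_t+\sigma_ta+\sigma_sb)\le(a+7\sigma_s)(b+7\sigma_t). \tag{A.3}
$$

*Step 2: Upper bounds for $a$ and $b$.* By (A.1) and (A.2), $\operatorname{Var}\hat a\le2\sigma_s^2+4\sigma_sa$. Outside an event of probability $\kappa^{-2}$, Chebyshev's inequality gives
$$
a\le\hat a+\sqrt2\kappa\sigma_s+2\kappa\sqrt{\sigma_sa}\le\hat a+\sqrt2\kappa\sigma_s+a/2+2\kappa^2\sigma_s .
$$
Since $\kappa\ge2$, this implies $a+7\sigma_s\le2\hat a_++9\kappa^2\sigma_s$. The same argument applies to $b$.

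*Step 3: An upper bound for $S$.* We have $\mathbb E\hat S=S$. Put $q=\rho^2S$. If $q\ge1$, (A.1) and (A.2) give
$$
\operatorname{sd}(\hat S)\le\sqrt{N/\rho}+\sqrt{2S/\rho^2+4S^{3/2}/\rho}\le3.5\,Sq^{-1/4}.
$$
If $q\ge(7\kappa)^4$, it follows that $\Pr(2\hat S<S)\le49q^{-1/2}\le\kappa^{-2}$. If $q<(7\kappa)^4$, then $\bar S\ge S$ always.

*Step 4: Coverage.* By (A.3) and Markov's inequality, $H^2\le\kappa^2(a+7\sigma_s)(b+7\sigma_t)$ outside an event of probability $\kappa^{-2}$. Together with Steps 2 and 3, this gives $|H|\le\kappa\sqrt{\bar a\bar b}$ with probability at least $1-4\kappa^{-2}=1-\alpha$. On that event $\theta\in\mathcal C$.

*Step 5: Length.* The length never exceeds 4. If $q<1$, then $n^*\le\rho_s\rho_tN<1$, so $\ell(A,B,K_e)>1$ and the claim holds.

Suppose $q\ge1$. Then $\mathbb E\sqrt{\bar S}\le(\sqrt2+49\kappa^2)\sqrt S$. Also $\mathbb E\hat a_+\le a+\operatorname{sd}(\hat a)\le2a+3\sigma_s$. Thus $\mathbb E\bar a\lesssim\kappa^4(a+\sigma_s)$, and likewise $\mathbb E\bar b\lesssim\kappa^4(b+\sigma_t)$.

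With $D=Np$, we have $\Pr(\hat D<D/2)\le2\operatorname{sd}(\hat D)/D\le2\sqrt{\sigma_s\sigma_t}/D$. Hence
$$
\mathbb E\,\mathrm{length}(\mathcal C)\le4\Pr(\hat D<D/2)+\frac{4\kappa\sqrt{\mathbb E\bar a\,\mathbb E\bar b}}{D}\lesssim\kappa^5\frac{\sqrt{(a+\sigma_s)(b+\sigma_t)}}{Np}.
$$
The last fraction is $\ell(A,B,K_e)/p$. ∎

### A.3 Proof of Theorem 2 (Optimal Length)

Take $Y_t=0$ and $y=Y_s\in\{0,1\}$. Let $F$ take two values above $s$, one inside the group and one outside it. The data in a cell are then the wave-$s$ counts by $y$ and the wave-$t$ counts by $g$.

Describe a cell by $(c,u,v,n)=(c_x,u_x,v_x,m_x)$. Its four types $(y,g)$ have independent Poisson counts with means
$$
\nu_{11}=c,\quad\nu_{10}=u-c,\quad\nu_{01}=v-c,\quad\nu_{00}=n-u-v+c .
$$
The parameter is $\theta=-\sum_xc_x/\sum_xv_x$.

*Step 1: An identity for the distribution of the data.* The population counts by $y$ and by $g$ have the joint generating function
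$$
G=\exp\Big\{\sum_{y,g}\nu_{yg}(z_yz_g'-1)\Big\}.
$$
The exponent is linear in $(c,u,v,n)$, with respective coefficients
$$
(z_1-z_0)(z_1'-z_0'),\qquad(z_1-z_0)z_0',\qquad z_0(z_1'-z_0'),\qquad z_0z_0'-1 .
$$
It follows that
$$
(\partial_c+\partial_c\partial_n-\partial_u\partial_v)G=0. \tag{A.4}
$$

*Step 2: Observationally equivalent priors.* Put $A'=\max\{A_0,1/(\rho_s\sqrt K)\}$ and $B'=\max\{B_0,1/(\rho_t\sqrt K)\}$. Let $\pi$ be uniform on the box centered at $(c,u,v,n)=(m/4,m/2,m/2,m)$ with half-widths
$$
d_u=\frac{\sqrt{mA'}}{32},\qquad d_v=\frac{\sqrt{mB'}}{32},\qquad d_n=\frac m{32},\qquad d_c=\min\Big\{d_ud_v,\frac m{32}\Big\}.
$$
All four are at most $m/32$, so every $\nu_{yg}\ge m/8$ on the box.

Let $\varphi$ be the product of the four factors $1-r^2$, where $r$ is a coordinate's distance from its center divided by its half-width. Define
$$
\psi=\frac{d_c}{134}\,(-\partial_c+\partial_c\partial_n-\partial_u\partial_v)\varphi .
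$$
Since $m\ge1$, we have $|\psi|\le\{2+4/d_n+4d_c/(d_ud_v)\}/134\le1$. Each term differentiates any given coordinate at most once, and each factor of $\varphi$ vanishes at its endpoints. Integration by parts therefore has no boundary terms. For every smooth $\Gamma$,
$$
\mathbb E_\pi[\psi\Gamma]=\frac{d_c}{134}\,\mathbb E_\pi\big[\varphi\,(\partial_c+\partial_c\partial_n-\partial_u\partial_v)\Gamma\big].
$$
I apply this formula three times.

- With $\Gamma=1$, it shows that $\pi_\pm=(1\pm\psi)\pi$ are probability measures.
- With $\Gamma=G$, it shows by (A.4) that $\pi_+$, $\pi_-$ and $\pi$ induce the same joint law of the two sets of counts.
- With $\Gamma=c-v/2$, it gives $\mathbb E_{\pi_\pm}[c-v/2]=\pm\gamma d_c$, where $\gamma=(2/3)^4/134$.

The observed counts are independent binomial thinnings of the population counts. Drawing the $K$ cells independently from any one of the three priors therefore gives the same law $\bar P$ of the data.

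*Step 3: Honest intervals are long under $\bar P$.* Since $d_u\ge K^{-1/4}/32$, we have $d_v/d_c=\max\{1/d_u,32d_v/m\}\le32K^{1/4}$. Hence $|c-v/2|\le33K^{1/4}d_c$ on the box. By Chebyshev's inequality, under $\pi_\pm$,
$$
\Pr\Big(\pm\sum_x(c_x-v_x/2)<K\gamma d_c/2\Big)\le\frac{4\cdot33^2}{\gamma^2\sqrt K}\le\frac1{20}
$$
for $K\ge K_0$. Because $\sum_xv_x\le Km$, the complementary event implies $\mp(\theta+1/2)\ge\gamma d_c/(2m)$.

Coverage holds in every population, and thus under both priors. Under $\bar P$, the interval $\mathcal C'$ consequently meets each of these two half-lines with probability at least $1-\alpha-1/20$. It follows that
$$
\bar P\big(\mathrm{length}(\mathcal C')\ge\gamma d_c/m\big)\ge1-2\alpha-1/10\ge2/5. \tag{A.5}
$$

*Step 4: Moving the prior into $\mathcal L(A_0,B_0)$.* The restrictions on $m_x$ and $p$ hold throughout the box. The birthday matrix annihilates constants and has norm at most 2. If $A'=A_0$, then $a\le2Kd_u^2\le NA_0$, as required.

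If $A'>A_0$, replace every $u_x$ by $m/2$, which makes $a=0$. To bound the change in the law of the data, condition on $(c_x,v_x,m_x)_x$. Reveal the four type counts of the people in wave $s$ and the counts by $g$ of everyone else. The data can be generated from these counts by a randomization that does not depend on the parameters.

Among the revealed counts, only the two with means $\rho_s\nu_{10}$ and $\rho_s\nu_{00}$ depend on $u$. Let $\tilde u,\tilde u'$ be independent and uniform on $[-d_u,d_u]$. For one cell, the chi-square divergence of the mixture from the law at $u=m/2$ satisfies
$$
1+\chi^2=\mathbb E\exp\{\rho_s\tilde u\tilde u'(\nu_{10}^{-1}+\nu_{00}^{-1})\}\le\cosh\Big(\frac1{64\sqrt K}\Big)\le\exp\Big(\frac{2^{-13}}{K}\Big).
$$
Here the $\nu$'s are evaluated at $u=m/2$, and the exponent is symmetric and bounded by $16\rho_sd_u^2/m=1/(64\sqrt K)$. Over all $K$ cells, the total variation distance is at most $\frac12\{\exp(2^{-13})-1\}^{1/2}<1/100$.

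Treat $v$ in the same way, with the roles of the waves exchanged. The resulting prior is supported on $\mathcal L(A_0,B_0)$, and the event in (A.5) has probability at least $1/3$ under it. Finally,
$$
\frac{d_c}{m}\ge\frac{\min\{1,\sqrt{A'B'}\}}{1024}\ge\frac{\min\{1,\ell(A_0,B_0,K)\}}{2048}.
$$
This proves the theorem with $c_0=\gamma/6144$. ∎

### A.4 Proof of Theorem 3 (Analytical Inference and Its Efficiency)

I use the following case of the central limit theorem of Peccati and Taqqu (2008). Let $f$ range over a sequence of bounded symmetric kernels, supported on sets of finite non-atomic intensity, with $2\iint f^2\to1$. If
$$
\iint f^4,\qquad\iint\Big(\int f(i,k)f(k,j)\,dk\Big)^2di\,dj,\qquad\int\Big(\int f(i,j)^2\,dj\Big)^2di \tag{A.6}
$$
all tend to zero, then $I_2(f)\Rightarrow\mathcal N(0,1)$. Adding an independent uniform mark makes the present intensity non-atomic, and successive populations can be placed on disjoint spaces.

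**Part (a).** Fix a sign. Let
$$
\xi_i=\frac{R_iy_i}{\sqrt{\rho_s}}\pm\frac{R_i'g_i}{\sqrt{\rho_t}},\qquad f(i,j)=Q_{X_iX_j}\xi_i\xi_j,\qquad e=\sqrt{\rho_s}\,u\pm\sqrt{\rho_t}\,v .
$$
Let $T_0=\sum_iR_iR_i'y_ig_i/(\rho_s\rho_t)$ be the infeasible linked estimator. Expanding $\xi_i\xi_j$ and applying (A.1),
$$
\pm2\sqrt{\rho_s\rho_t}\,(T_\pm-T_0)=\sum_{i\ne j}f(i,j)=e'Qe+2I_1(\bar f)+I_2(f). \tag{A.7}
$$
The estimator $T_0$ has mean $\Theta$ and variance at most $N/(\rho_s\rho_t)$. Hence $\sqrt{\rho_s\rho_t}(T_0-\Theta)=o_p(\sqrt S)$.

We have $\int_x\xi^2=w_x\pm2\sqrt{\rho_s\rho_t}\,c_x$ and $2|c_x|\le w_x$. Thus $\int_x\xi^2\le4m_x$, and $\int_x\xi^2=(1+o(1))w_x$ uniformly in $x$.

By (A.2), $\mathbb EI_1(\bar f)^2\le4\lambda\,e'Qe$. If $e'Qe=0$, the first two terms on the right of (A.7) vanish. Otherwise,
$$
e'Qe+2I_1(\bar f)\ge-\frac{I_1(\bar f)^2}{e'Qe},
$$
and the right side is $O_p(\lambda)=o_p(\sqrt S)$, whatever the size of $e$.

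Next, $\iint f^2=(1+o(1))\Omega$ and $\int_x\xi^4\lesssim m_x/\underline\rho$. With $M_\xi=\operatorname{diag}(\int_x\xi^2)$, the middle quantity in (A.6) is $\operatorname{tr}\{(QM_\xi)^4\}$. By (A.2), the three quantities in (A.6) are at most constant multiples of
$$
S/\underline\rho^2,\qquad\lambda^2S,\qquad\lambda S/\underline\rho .
$$
Each is $o(S^2)$ by Assumption 2(ii). With Assumption 2(iii), this gives $I_2(f)/\sqrt{2\Omega}\Rightarrow\mathcal N(0,1)$.

For the standard error, put $\zeta_i=R_iy_i^2/\rho_s+R_i'g_i^2/\rho_t$. Then $\hat\Omega$ equals $\sum_{i\ne j}Q_{X_iX_j}^2\zeta_i\zeta_j$ plus a nonnegative term with mean at most $2N=o(S)$. By (A.1) and (A.2), the sum has mean $\Omega$ and variance $\lesssim S/\underline\rho^2+\lambda S/\underline\rho=o(S^2)$. Thus $\hat\Omega/\Omega\to_p1$.

Dividing (A.7) by $\sqrt{2\hat\Omega}$ yields
$$
\pm\frac{T_\pm-\Theta}{\widehat{\mathrm{se}}}\ \ge\ \frac{I_2(f)}{\sqrt{2\Omega}}+o_p(1),\qquad\text{with equality if }Qe=0. \tag{A.8}
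$$
This proves (a).

**Part (b).** At the benchmark, $\Theta=0$, $u=v=0$ and $\Omega=4Km^2J/(J-1)$, and Assumption 2 holds. Hence $\widehat{\mathrm{se}}/\sigma_*\to_p1$ as $J\to\infty$, and (A.8) shows that $T_--z\,\widehat{\mathrm{se}}$ attains the stated bound. It remains to prove that bound for every $L$.

*Step 1: A least favorable mixture.* Set
$$
\epsilon=\frac h{\sqrt{2K}},\qquad\delta=\frac{2\epsilon}{\sqrt{\rho_s\rho_t}},\qquad\beta_s=\sqrt{\frac\epsilon{m\rho_s}},\qquad\beta_t=\sqrt{\frac\epsilon{m\rho_t}} .
$$
All four tend to zero. Draw independent fair signs $\omega_x$, and give $(y,g)$ in cell $x$ the probabilities
$$
\tfrac14\{1+\omega_x(\beta_sy+\beta_tg)-\delta yg\}.
$$
For every $\omega$, we have $\Theta=-N\delta=-h\sigma_*$ and $\sqrt{\rho_s}\,u-\sqrt{\rho_t}\,v=0$.

Reveal the realized population size of every cell, and list each wave's records in random order within cells. Let $P_1$ be the law of these augmented data under the mixture, let $P_0$ be their law under the benchmark, and let $W=dP_1/dP_0$.

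Let $Z=-T_-/\sigma_*$, computed with $Q=I$. By (A.8), $Z\Rightarrow\mathcal N(0,1)$ under $P_0$. Also by (A.8), $Z\Rightarrow\mathcal N(h,1)$ along every sequence of sign vectors, and hence under $P_1$.

*Step 2: The second moment of $W$.* Consider one cell with $n$ people, and let $W_x$ be its likelihood ratio. Under $P_0$, all its recorded signs are independent and fair. Under $P_1$, the product of $i$ specified wave-$s$ signs and $j$ specified wave-$t$ signs has expectation
$$
\mu_{ij}=\mathbf 1\{i+j\text{ even}\}\ \mathbb E\big[(-\delta)^O\beta_s^{\,i-O}\beta_t^{\,j-O}\big].
$$
Here $O$ is the size of the intersection of independent uniform subsets of $\{1,\dots,n\}$ of sizes $i$ and $j$. Parseval's identity, averaged over the two binomial sample sizes, gives
$$
\mathbb E_0[W_x^2\mid n]=\sum_{i,j\le n}\binom ni\binom nj\rho_s^i\rho_t^j\mu_{ij}^2 . \tag{A.9}
$$

The $(0,0)$ term is 1. Averaged over $n$, the $(2,0)$ and $(0,2)$ terms each equal $\epsilon^2/2$. Since $\beta_s\beta_t=\delta/(2m)$, the $(1,1)$ term is
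$$
4\epsilon^2\Big(1-\frac{n-1}{2m}\Big)^2\mathbf 1\{n\ge1\},
$$
whose mean is $(1+o(1))\epsilon^2$ as $m\to\infty$.

For $k=i+j\ge4$, use
$$
\Pr(O=o)\le\frac{\binom io\binom jo}{\binom no},\qquad\binom ni\binom io\le\binom no\frac{n^{i-o}}{(i-o)!},
$$
and the same bound with $j$ in place of $i$. The square root of the $(i,j)$ term of (A.9) is then at most
$$
\sum_{o\le\min(i,j)}2^o\epsilon^{k/2}\left\{\binom io\binom jo\frac{(n/m)^{i-o}}{(i-o)!}\frac{(n/m)^{j-o}}{(j-o)!}\right\}^{1/2}\le(k+1)(4\epsilon)^{k/2}\exp(n/m).
$$
Since $\mathbb E\exp(2n/m)$ is bounded, these terms contribute at most a constant times $\sum_{k\ge4}(k+1)^3(4\epsilon)^k=O(K^{-2})$. The cells are independent and $2\epsilon^2=h^2/K$, so
$$
\mathbb E_0W^2=\Big(1+\frac{h^2+o(1)}K\Big)^K\to\exp(h^2).
$$

*Step 3: The limit of $W$.* The following variance comparison is the device behind small subgraph conditioning (Janson, 1995). Take any subsequential limit $(W_\infty,Z_\infty)$ of $(W,Z)$ under $P_0$. Step 2 makes $W$ uniformly integrable, so Step 1 implies
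$$
\mathbb E[W_\infty\mid Z_\infty]=\exp(hZ_\infty-h^2/2).
$$
The right side has second moment $\exp(h^2)$, while $\mathbb EW_\infty^2\le\exp(h^2)$ by Fatou's lemma. The conditional variance of $W_\infty$ is therefore zero, and $W_\infty=\exp(hZ_\infty-h^2/2)$.

*Step 4: The bound.* Let $E=\{L>-h\sigma_*\}$. Validity along every sequence of sign vectors gives $\limsup P_1(E)\le\alpha$. For any $r>0$,
$$
P_0(E)\le rP_1(E)+\mathbb E_0(1-rW)_+ .
$$
Choose $r=\exp(hz-h^2/2)$, so that $rW_\infty<1$ exactly when $Z_\infty<h-z$. By Step 3, the last expectation converges to $\Phi(h-z)-r\alpha$. Hence $\limsup P_0(E)\le\Phi(h-z)$. ∎
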